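# Convergence of Gain-Scheduled Gradient Descent: A Necessary and Sufficient Condition via Passivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when gradient descent converges if the input and output of the gradient are scaled by time-varying matrices $S_k$. The objective may be non-convex. It is assumed that its gradient lies in a sector $[m,L]$ with $m>0$, that the data are consistent, and that $\sup_k\|S_k\|^2<2/L$. This setting contains the gradient estimator of adaptive control, without persistency of excitation. For $n$ unknowns, the method is shown to converge from every initial time and point if and only if $n$ scalar series, constructed from the schedule alone, diverge. The verdict is the same for every objective in the sector, and convergence survives square-summable disturbances. The last series also bounds the convergence rate. When its terms tend to zero, this bound is sharp in the worst case, up to a constant in the exponent. For $n=2$, the last series reduces to a sum of Gram determinants. For $n\ge3$, it involves parallel transport, and no condition that is invariant under linear changes of coordinates can be both necessary and sufficient.

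## I. Introduction

Feedback control offers a systematic way to analyze iterative optimization methods [1]. In [2], Moalemi and Forbes use a loop transformation to write gradient descent (GD) as a passive controller in feedback with a very strictly passive system, and in [3] they treat momentum methods. Building on [4], the authors of [2] also propose a gain-scheduled GD method, in which a signal $s^k$ scales the input and output of the gradient. Matrix-valued scheduling of passive controllers is studied in [5].

The passivity argument of [2] shows that the output of the scheduled controller is square summable. However, this output sees the error only through the schedule, so it can vanish while the error does not. The question of which schedules make the method converge is therefore left open.

With scheduling matrices $S_k$ and a quadratic objective, the method is the gradient estimator of adaptive control, for which this question has a long history. In [6], [7], uniform asymptotic stability is characterized by persistency of excitation. For plain convergence, it is not enough that $\lambda_{\min}(\sum_{k<T}S_k^\top S_k)\to\infty$. In [8], [9], sufficient conditions are given of the form

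$$
\sum_j\frac{\lambda_{\min}(G_j)}{1+(\operatorname{tr}G_j)^2}=\infty, \tag{1}
$$

where the $G_j$ are Gram matrices of the schedule over disjoint windows. The sufficient condition of [8] is shown there not to be necessary. In [10], a necessary and sufficient condition is obtained for one oscillator with time-varying damping, which in rotating coordinates is a planar system of this type. To the author's knowledge, no such condition has been given for general schedules.

This paper provides one in every dimension. The time axis is cut into blocks of comparable total gain, and the most strongly excited direction of each block is removed. The remaining excitation, expressed in a moving frame, is a schedule with one fewer unknown. Passivity is used to prove that this reduction does not change the convergence behavior. Under the assumptions stated in the abstract, the contributions are:

1. Proving that gain-scheduled GD converges if and only if $n$ scalar series diverge, whichever sector-bounded objective is used (Theorem 1).
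2. Bounding the convergence rate for every such schedule, with a matching worst-case lower bound on the order of the exponent when the terms of the last series tend to zero (Theorem 2).
3. Giving a determinant criterion for $n=2$, and proving that no coordinate-invariant criterion exists for $n\ge3$ (Corollary 1 and Theorem 3).

Three ideas are borrowed. Blocks of equal total gain appear in [10]. Lemma 2 is a variant of the link between passivity and inverse optimality [11]. The moving frame is a discrete form of Kato's parallel transport [12], and the geometric phase produced by successive projections is known in physics [13].

Section II sets up the problem, and Section III proves the main results. Consequences and extensions are given in Section IV, examples in Section V, and closing remarks in Section VI.

## II. Preliminaries

### A. Notation

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and the square-summable sequences by $\ell_2$. The relation $X\lesssim Y$ means $X\le CY$ for a constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. For $H\succeq0$, define

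$$
\|z\|_H=(z^\top Hz)^{1/2},\qquad \|d\|_{H,*}=\sup\{d^\top z:\|z\|_H\le1\}\in[0,\infty].
$$

Whenever $\|d\|_{H,*}$ is finite, $|d^\top z|\le\|d\|_{H,*}\|z\|_H$ and $\|d\|\le\|H\|^{1/2}\|d\|_{H,*}$. Enlarging $H$ cannot increase $\|d\|_{H,*}$. By the Cauchy–Schwarz inequality,

$$
\|S^\top u\|_{S^\top S,*}\le\|u\|,\qquad \Big\|\sum_k d_k\Big\|_{\sum_kH_k,*}^2\le\sum_k\|d_k\|_{H_k,*}^2. \tag{2}
$$

### B. Paths and Dissipation

Let $H=(H_k)_{k\ge0}$ be a bounded sequence of positive semidefinite matrices. A *path* is any sequence of vectors $\xi^k$.

**Definition 1 (Cost).** For integers $a<b$, let

$$
J_H(\xi;a,b)=\sum_{k=a}^{b-1}\Big(\|\xi^k\|_{H_k}^2+\|\xi^{k+1}-\xi^k\|_{H_k,*}^2\Big),\qquad V_H(z;a,b)=\inf_{\xi^a=z}J_H(\xi;a,b).
$$

Taking a constant path gives

$$
V_H(z;a,b)\le\|z\|^2\sum_{k=a}^{b-1}\operatorname{tr}H_k. \tag{3}
$$

**Definition 2 (Dissipative path).** For $\theta>0$, a path is *$\theta$-dissipative* for $H$ on $[a,b)$ if

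$$
\|\xi^a\|^2-\|\xi^b\|^2\ge\theta J_H(\xi;a,b).
$$

### C. Function Class

For $0<m\le L$, let $\mathcal S_{m,L}$ denote the continuously differentiable functions $f:\mathbb R^p\to\mathbb R$ that are minimized at the origin and satisfy

$$
y^\top\nabla f(y)\ge\frac{mL}{m+L}\|y\|^2+\frac1{m+L}\|\nabla f(y)\|^2,\qquad y\in\mathbb R^p. \tag{4}
$$

This is the class used in [2], with the minimizer moved to the origin. Inequality (4) implies $\|\nabla f(y)\|\le L\|y\|$, and hence $y^\top\nabla f(y)\ge\|\nabla f(y)\|^2/L$.

### D. Optimization Problem

A *schedule* is a sequence of matrices $S_k\in\mathbb R^{p\times n}$. It is assumed that

$$
\alpha:=\sup_k\|S_k\|^2<2/L. \tag{5}
$$

Given consistent data $b^k=S_kx^*$, the goal is to find $x^*\in\mathbb R^n$, which minimizes every function $f(S_kx-b^k)$. The gain-scheduled GD method is

$$
x^{k+1}=x^k-S_k^\top\nabla f(S_kx^k-b^k). \tag{6}
$$

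For $S_k=s^kI$ and $x^*=0$, this is the update in [2]. That update agrees with the feedback loop analyzed there when the minimizer is the origin, and the term $b^k$ restores the agreement in general. For $p=1$ and $f(y)=y^2/2$, (6) includes the least-mean-squares and Kaczmarz methods.

### E. Control Interpretation

The error $\xi^k=x^k-x^*$ is the state of the controller

$$
\xi^{k+1}=\xi^k+S_k^\top u^k,\qquad y^k=S_k\xi^k. \tag{7}
$$

With exogenous inputs $r_1$ and $r_2$, the loop is closed by

$$
u^k=r_1^k-\nabla f(y^k+r_2^k), \tag{8}
$$

and (6) corresponds to $r_1=r_2=0$. The matrix form of the loop transformation in [2] replaces $y^k$ by $\bar y^k=y^k+\frac12S_kS_k^\top u^k$. It makes the controller lossless:

$$
\|\xi^{k+1}\|^2-\|\xi^k\|^2=2(u^k)^\top\bar y^k. \tag{9}
$$

## III. Main Contribution

The convergence test applies the following operation repeatedly.

**Definition 3 (Deflation).** Let $H$ be a bounded sequence of positive semidefinite $d\times d$ matrices, with $d\ge2$ and $\sum_k\operatorname{tr}H_k=\infty$.

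1. Choose $0=k_0<k_1<\cdots$ so that the traces of
$$G_j=\sum_{k_j\le k<k_{j+1}}H_k$$
are bounded above and bounded away from zero. For instance, close each block as soon as its trace reaches $1$.
2. Let $v_j$ be a unit eigenvector for the largest eigenvalue of $G_j$, with signs chosen so that $v_j^\top v_{j+1}\ge0$.
3. Let the columns of $Q_0\in\mathbb R^{d\times(d-1)}$ be an orthonormal basis of $v_0^\perp$, and set
$$
Q_{j+1}=R_jQ_j,\qquad R_j=I-\frac{(v_j+v_{j+1})(v_j+v_{j+1})^\top}{1+v_j^\top v_{j+1}}. \tag{10}
$$

The *deflation* of $H$ is the bounded sequence of $(d-1)\times(d-1)$ matrices

$$
H'_j=Q_j^\top W_jQ_j,\qquad W_j=G_j+G_{j+1}.
$$

The matrix $R_j$ is a reflection with $R_jv_j=-v_{j+1}$ and $R_jv_{j+1}=-v_j$. Hence the columns of $Q_j$ are an orthonormal basis of $v_j^\perp$ for every $j$.

**Definition 4 (Full excitation).** Given a bounded sequence $H$ of positive semidefinite $n\times n$ matrices, set $H^{(1)}=H$ and write $h_j^{(q)}=\operatorname{tr}H_j^{(q)}$. As long as $q<n$ and $\sum_jh_j^{(q)}=\infty$, let $H^{(q+1)}$ be the deflation of $H^{(q)}$. The sequence $H$ is *fully exciting* if

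$$
\sum_jh_j^{(q)}=\infty,\qquad q=1,\dots,n.
$$

A schedule is fully exciting if the sequence $H_k=S_k^\top S_k$ is.

Theorem 1 will show that this property does not depend on the choices made in Definition 3. In this section, implied constants depend only on $n$, $m$, $L$, $\alpha$, and the trace bounds used in step 1 at each level. They do not depend on $f$, the path, or the time interval.

The first lemma is the passivity argument of [2], written for scheduling matrices.

**Lemma 1.** *Let $f\in\mathcal S_{m,L}$, assume (5), and set $\theta=(2-\alpha L)\min\{mL,1\}/(m+L)$. Every error trajectory of (6) is $\theta$-dissipative for $H_k=S_k^\top S_k$ on every interval. Moreover, if $r_1,r_2\in\ell_2$, then every solution of (7)–(8) has $u,y\in\ell_2$.*

*Proof.* Drop the index $k$, and let $w=y+r_2$ and $g=\nabla f(w)$. From (4),

$$
2w^\top g-\alpha\|g\|^2\ge(2-\alpha L)\,w^\top g\ge\theta(\|w\|^2+\|g\|^2).
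$$

From (9),

$$
\|\xi^k\|^2-\|\xi^{k+1}\|^2\ge2(w-r_2)^\top(g-r_1)-\alpha\|g-r_1\|^2.
$$

For $r_1=r_2=0$, these inequalities and (2) give the first claim. In general, Young's inequality bounds the last right-hand side from below by

$$
\tfrac\theta2(\|w\|^2+\|g\|^2)-C(\|r_1\|^2+\|r_2\|^2).
$$

Summing over $k$ gives $w,g\in\ell_2$, and therefore $u,y\in\ell_2$. ∎

Next, it is shown that a dissipative path is optimal up to a constant factor. This is why the objective plays no role in the test.

**Lemma 2.** *Suppose $\|H_k\|\le B$ for all $k$. Any two paths of finite cost on $[a,b)$ satisfy*

$$
\big|(\xi^b)^\top\zeta^b-(\xi^a)^\top\zeta^a\big|\le(1+B)\sqrt{J_H(\xi;a,b)\,J_H(\zeta;a,b)}. \tag{11}
$$

*If $\xi$ is $\theta$-dissipative on $[a,b)$, then*

$$
\theta V_H(\xi^a;a,b)\le\|\xi^a\|^2-\|\xi^b\|^2\le C\,V_H(\xi^a;a,b), \tag{12}
$$

*where $C$ depends only on $B$ and $\theta$.*

*Proof.* Let $d$ and $d'$ be the increments of $\xi$ and $\zeta$ at time $k$. The increment of $\xi^\top\zeta$ is $d^\top\zeta^k+(\xi^k)^\top d'+d^\top d'$, whose absolute value is at most

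$$
\|d\|_{H_k,*}\|\zeta^k\|_{H_k}+\|\xi^k\|_{H_k}\|d'\|_{H_k,*}+B\|d\|_{H_k,*}\|d'\|_{H_k,*}.
$$

Summation and the Cauchy–Schwarz inequality give (11).

The first inequality in (12) follows from the definitions. For the second, set $\Lambda=\|\xi^a\|^2-\|\xi^b\|^2$ and $K=1+B$. Let $\zeta$ be any path with $\zeta^a=\xi^a$ and finite cost $J$. Applying (11) to the pairs $(\zeta,\zeta)$ and $(\xi,\zeta)$ yields

$$
0\le\|\xi^b-\zeta^b\|^2\le-\Lambda+KJ+2K\sqrt{\Lambda J/\theta}\le-\frac\Lambda2+\Big(K+\frac{2K^2}\theta\Big)J.
$$

Taking the infimum over $\zeta$ completes the proof. ∎

The next two lemmas follow the cost through one deflation, using the notation of Definition 3.

**Lemma 3.** *Let $i<l$. For every path $\xi$ with samples $z^j=\xi^{k_j}$, and for every vector $w$,*

$$
J_W(z;i,l)\lesssim J_H(\xi;k_i,k_{l+1}),\qquad V_H(w;k_i,k_l)\lesssim V_W(w;i,l). \tag{13}
$$

*Proof.* Consider any interval $[a,b)$, and let $G=\sum_{k=a}^{b-1}H_k$, $T=\operatorname{tr}G$, and $J=J_H(\xi;a,b)$. By (2), $\|\xi^k-\xi^a\|_{G,*}^2\le J$, and so $\|\xi^k-\xi^a\|^2\le TJ$, for $a\le k\le b$. Summing the inequalities

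$$
\|\xi^a\|_{H_k}^2\le2\|\xi^k\|_{H_k}^2+2\operatorname{tr}(H_k)\|\xi^k-\xi^a\|^2
$$

then gives the second of the two estimates

$$
\|\xi^b-\xi^a\|_{G,*}^2\le J,\qquad \|\xi^a\|_G^2\le2(1+T^2)J. \tag{14}
$$

Let $J_j$ be the cost of $\xi$ on block $j$. From (14),

$$
\|z^{j+1}-z^j\|_{G_j,*}^2+\|z^{j+1}-z^j\|^2+\|z^j\|_{G_j}^2\lesssim J_j.
$$

The triangle inequality then gives $\|z^j\|_{G_{j+1}}^2\lesssim J_j+J_{j+1}$. Since $W_j\succeq G_j$, summing over $j$ proves the first inequality in (13).

For the second, let $B=\sup_k\|H_k\|$ and consider the path $\xi^{k+1}=(I-H_k/B)\xi^k$ with $\xi^{k_i}=w$. Each step costs at most $(1+B^{-2})\|\xi^k\|_{H_k}^2$ and lowers $\|\xi\|^2$ by at least $\|\xi^k\|_{H_k}^2/B$. Hence, with $\Lambda=\|w\|^2-\|\xi^{k_l}\|^2$,

$$
V_H(w;k_i,k_l)\le J_H(\xi;k_i,k_l)\lesssim\Lambda.
$$

Let $\widetilde W$ agree with $W$, except that $\widetilde W_{l-1}=G_{l-1}$. The block estimates above give $J_{\widetilde W}(z;i,l)\lesssim J_H(\xi;k_i,k_l)\lesssim\Lambda$. Thus the sampled path is dissipative for $\widetilde W$, and Lemma 2 yields $\Lambda\lesssim V_{\widetilde W}(w;i,l)$. Finally, $V_{\widetilde W}(w;i,l)\le V_W(w;i,l)$, because the last increment of any path can be replaced by zero. ∎

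**Lemma 4.** *Write a path as $z^j=\gamma_jv_j+Q_j\eta^j$. For $i<l$,*

$$
J_W(z;i,l)\asymp\sum_{j=i}^{l}\gamma_j^2+J_{H'}(\eta;i,l). \tag{15}
$$

*Proof.* It suffices to treat one step. Drop the index $j$, and mark the index $j+1$ with a plus sign. The claim is then $X\asymp Y$, where

$$
X=\|z\|_W+\|z^+-z\|_{W,*},\qquad Y=|\gamma|+|\gamma_+|+\|\eta\|_{H'}+\|\eta^+-\eta\|_{H',*}.
$$

Each block satisfies $G\succeq(\operatorname{tr}G/n)\,vv^\top$. Therefore, for every vector $w$,

$$
|v^\top w|+|v_+^\top w|\lesssim\|w\|_W, \tag{16}
$$

so that $\|v\|_{W,*}+\|v_+\|_{W,*}\lesssim1$. Since $\|Q^\top w\|_{H'}=\|w-vv^\top w\|_W$ and $\|W\|\lesssim1$, it follows that

$$
\|w\|_W\asymp|v^\top w|+\|Q^\top w\|_{H'}. \tag{17}
$$

In particular, $\|z\|_W\asymp|\gamma|+\|\eta\|_{H'}$. Taking duals in (17) also gives

$$
\|Q(\eta^+-\eta)\|_{W,*}\asymp\|\eta^+-\eta\|_{H',*}.
$$

By (10), $z^+-z=Q(\eta^+-\eta)+\delta$, where

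$$
\delta=\gamma_+v_+-\gamma v-\frac{t}{1+v^\top v_+}(v+v_+),\qquad t=v_+^\top Q\eta^+.
$$

Hence $\|\delta\|_{W,*}\lesssim|\gamma|+|\gamma_+|+|t|$. By the triangle inequality, it remains to bound this sum by a multiple of $Y$, and also by a multiple of $X$.

For the first bound, (16) gives $|t|\lesssim\|Q\eta^+\|_W=\|\eta^+\|_{H'}\lesssim Y$. For the second, $\|z^+\|_W\lesssim X$, so (16) gives $|\gamma|+|\gamma_+|+|v^\top z^+|\lesssim X$. Since

$$
t=(Rv_+)^\top Q_+\eta^+=-v^\top(z^+-\gamma_+v_+),
$$

it follows that $|t|\lesssim X$. ∎

These estimates can now be iterated. Set $\tau_1(j)=j$ and $U_j^{(1)}=I$. With $k_j$ and $Q_j$ taken from the deflation of $H^{(q)}$, define

$$
\tau_{q+1}(j)=\tau_q(k_j),\qquad U_j^{(q+1)}=U_{k_j}^{(q)}Q_j.
$$

Thus $\tau_q(j)$ is the iteration at which term $j$ of level $q$ begins. The $n-q+1$ orthonormal columns of $U_j^{(q)}$ span the directions that have not yet been removed. Let $P_j^{(q)}=I-U_j^{(q)}U_j^{(q)\top}$ be the projection onto the removed directions.

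**Lemma 5.** *Fix a level $q$ that is defined, and omit $q$ from $\tau$, $U$, and $P$. For $i<l$, every path $\xi$ with $\eta^j=U_j^\top\xi^{\tau(j)}$ satisfies*

$$
\sum_{j=i}^l\|P_j\xi^{\tau(j)}\|^2+J_{H^{(q)}}(\eta;i,l)\lesssim J_H\big(\xi;\tau(i),\tau(l+q-1)\big). \tag{18}
$$

*Moreover, every $w\in\mathbb R^n$ satisfies*

$$
V_H\big(w;\tau(i),\tau(l)\big)\lesssim\|P_iw\|^2+V_{H^{(q)}}(U_i^\top w;i,l). \tag{19}
$$

*Proof.* Both statements are trivial for $q=1$. Suppose they hold at level $q$, and note that

$$
\|P_j^{(q+1)}w\|^2=\|P_{k_j}^{(q)}w\|^2+\big(v_j^\top U_{k_j}^{(q)\top}w\big)^2.
$$

Apply (18) at level $q$ between the indices $k_i$ and $k_{l+1}$, followed by the first inequality in (13) and by (15). Since $\tau_q(k_{l+1}+q-1)\le\tau_{q+1}(l+q)$, this gives (18) at level $q+1$.

Likewise, apply (19) at level $q$ between $k_i$ and $k_l$, followed by the second inequality in (13). Then apply (15) to paths with $\gamma_j=0$ for $j>i$, and minimize over $\eta$. This gives (19) at level $q+1$. ∎

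The main result can now be proved.

**Theorem 1.** *Consider a schedule satisfying (5), with $0<m\le L$. The following statements are equivalent.*

*i) The schedule is fully exciting.*

*ii) Every solution of (7) with $u,y\in\ell_2$, from any initial time, satisfies $\xi^k\to0$.*

*iii) For every $f\in\mathcal S_{m,L}$ and all $r_1,r_2\in\ell_2$, every solution of (7)–(8), from any initial time, satisfies $\xi^k\to0$.*

*iv) For at least one $f\in\mathcal S_{m,L}$, the method (6) converges to $x^*$ from every initial time and point.*

*If these statements fail, then for every $\epsilon>0$ there are an initial time $a$ and a unit initial error such that $\|\xi^k\|^2\ge1-\epsilon$ for all $k\ge a$ and all $f\in\mathcal S_{m,L}$. If $\alpha<1/L$, the initial time $0$ suffices in iv).*

*Proof.* Assume *i)*, and work at level $n$, where $H_j^{(n)}=h_j$ is a scalar. Given $i$, let $l$ be the first index with $\sum_{j=i}^{l-1}h_j\ge1$. This sum is bounded above, so (14) gives $|\eta^i|^2\lesssim J_{H^{(n)}}(\eta;i,l)$. Together with (18), every path therefore satisfies

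$$
\|\xi^{\tau(i)}\|^2\lesssim J_H\big(\xi;\tau(i),\tau(l+n)\big). \tag{20}
$$

If $u,y\in\ell_2$, the total cost of $\xi$ is finite, so $\xi^{\tau(i)}\to0$. By (11) with $\zeta=\xi$, the sequence $\|\xi^k\|^2$ is Cauchy. Hence $\xi^k\to0$, which proves *ii)*.

Statement *ii)* implies *iii)* by Lemma 1, and *iii)* clearly implies *iv)*.

Next, let $q$ be any level that is defined. Combining Lemma 1, (12), (19), and (3), every error trajectory of (6) satisfies

$$
\|\xi^{\tau(i)}\|^2-\|\xi^{\tau(l)}\|^2\lesssim\|P_i\xi^{\tau(i)}\|^2+\|\xi^{\tau(i)}\|^2\sum_{j=i}^{l-1}h_j^{(q)}. \tag{21}
$$

If *i)* fails, then $\sum_jh_j^{(q)}<\infty$ at some level. Start at time $a=\tau(i)$ from a unit vector in the range of $U_i$. For $i$ large, (21) shows that $\|\xi\|^2$ decreases by at most $\epsilon$ in total, whichever $f$ is used. Thus *iv)* fails in the stated way.

Finally, let $\alpha<1/L$. For any $w$, the map $z\mapsto w+S_k^\top\nabla f(S_kz)$ sends the ball of radius $\|w\|/(1-\alpha L)$ into itself. By Brouwer's fixed-point theorem, each step of (6) is surjective. Every trajectory therefore extends backward to time $0$. ∎

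The same series control the rate. Define the excitation accumulated at level $q$ before iteration $k$ as

$$
E_q(k)=\sum_{j:\,\tau_q(j)<k}h_j^{(q)}.
$$

**Theorem 2.** *Consider a fully exciting schedule satisfying (5). There are constants $c,C>0$ with the following properties.*

*i) For every $f\in\mathcal S_{m,L}$, every error trajectory of (6) satisfies*

$$
\|\xi^k\|\le Ce^{-cE_n(k)}\|\xi^0\|.
$$

*ii) Suppose $h_j^{(q)}\to0$ for some $q$. Then there are an initial time $a$ and a unit initial error such that, for every $f\in\mathcal S_{m,L}$,*

$$
\|\xi^k\|\ge ce^{-CE_q(k)},\qquad k\ge a.
$$

*Proof.* For *i)*, divide the indices of level $n$ into consecutive windows $[i,l+n)$ as in (20). The sum of $h_j^{(n)}$ over each window is bounded above. By (20) and Lemma 1, each window reduces $\|\xi\|^2$ by a fixed fraction. Since $\|\xi^k\|$ is nonincreasing, counting the windows completed by time $k$ proves *i)*.

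For *ii)*, work at level $q$. Write $\rho_j=\|\xi^{\tau(j)}\|$ and, when $\rho_j>0$, $\beta_j=\|P_j\xi^{\tau(j)}\|^2/\rho_j^2$. By (21), (18), and Lemma 1, there is a constant $K\ge1$ such that

$$
\rho_i^2-\rho_l^2\le K\rho_i^2\Big(\beta_i+\sum_{j=i}^{l-1}h_j\Big),\qquad \sum_{j=i}^l\beta_j\rho_j^2\le K(\rho_i^2-\rho_{l+n}^2). \tag{22}
$$

Let $N=\lceil4K^2\rceil$ and $\sigma_i=\sum_{j=i}^{i+N+n-1}h_j$. Choose $i_0$ such that $\sigma_i\le1/(4K)$ for all $i\ge i_0$. Start at $a=\tau(i_0)$ from a unit vector in the range of $U_{i_0}$, so that $\beta_{i_0}=0$.

Suppose $i\ge i_0$, $\rho_i>0$, and $\beta_i\le1/(4K)$. The first inequality in (22) gives $\rho_{i+N+n}^2\ge\rho_i^2/2$. The two inequalities together then give

$$
\sum_{j=i+1}^{i+N}\beta_j\le2K^2(\beta_i+\sigma_i).
$$

Hence some $i'\in(i,i+N]$ satisfies

$$
\beta_{i'}\le\frac{\beta_i+\sigma_i}2\le\frac1{4K},\qquad \rho_{i'}\ge\rho_i\,e^{-K(\beta_i+\sigma_i)},
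$$

where the last bound uses $1-x\ge e^{-2x}$ on $[0,1/2]$. Repeating this step produces indices $i_0<i_1<\cdots$. Summing the bounds on $\beta$ yields

$$
\sum_{s\le t}\beta_{i_s}\le\sum_{s\le t}\sigma_{i_s}\le(N+n)\big(E_q(\tau(i_t))+1\big).
$$

Therefore, for $\tau(i_t)\le k<\tau(i_{t+1})$,

$$
\|\xi^k\|\ge\rho_{i_{t+1}}\ge\exp\big(-2K(N+n)(E_q(k)+1)\big).\qquad∎
$$

## IV. Discussion and Extensions

### A. Interpretation of Input-Output Stability

Statement *ii)* of Theorem 1 does not mention the objective. It says that input-output stability implies convergence exactly when the schedule is fully exciting. It therefore applies to any system in feedback with (7) for which a passivity theorem gives $u,y\in\ell_2$.

The strict inequality in (5) is needed. For $S_k=\sqrt{2/L}\,I$ and $m<L$, the method converges for $f(y)=m\|y\|^2/2$ but not for $f(y)=L\|y\|^2/2$. Some hypothesis is also needed in Theorem 2-*ii)*, since alternating projections onto two orthogonal lines reach zero in two steps.

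In the plane, the frames $Q_j$ can be eliminated.

**Corollary 1.** *A bounded sequence of positive semidefinite $2\times2$ matrices is fully exciting if and only if $\sum_k\operatorname{tr}H_k=\infty$ and*

$$
\sum_j\det(G_j+G_{j+1})=\infty.
$$

*Proof.* By (17), $w^\top W_jw\asymp(v_j^\top w)^2+H_j'\,(Q_j^\top w)^2$. Hence $\det W_j\asymp H_j'$. ∎

When the test fails, it still counts the directions that are identified.

**Corollary 2.** *Let $f(y)=\|y\|^2/2$ and $\alpha<1$. If exactly $r$ series in Definition 4 diverge, then the initial errors $\xi^0$ for which $\xi^k\to0$ form a subspace of dimension $r$.*

*Proof.* The case $r=n$ is Theorem 1, so let $r<n$ and $q=r+1$. Write $\xi^k=\Phi_k\xi^0$, where $\Phi_k$ is invertible. The matrices $\Phi_k^\top\Phi_k$ decrease to a limit $X$, whose kernel is the subspace in question.

By (21), for large $i$, no nonzero error in the range of $U_i$ at time $\tau(i)$ tends to zero. Hence $\operatorname{rank}X\ge n-r$. By (18) and Lemma 1, $P_j\Phi_{\tau(j)}\to0$. Thus $X=\lim_j\Phi_{\tau(j)}^\top U_jU_j^\top\Phi_{\tau(j)}$, which has rank at most $n-r$. ∎

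### B. Extension to Continuous Time

The following result settles the problem considered in [8], and needs no bound on the gain.

**Corollary 3.** *Let $S(t)$ be locally square integrable, and let $f\in\mathcal S_{m,L}$. Choose $0=t_0<t_1<\cdots$, tending to infinity, such that the matrices $H_k=\int_{t_k}^{t_{k+1}}S^\top S\,dt$ are bounded. All solutions of*

$$
\dot\xi=-S(t)^\top\nabla f(S(t)\xi)
$$

*tend to zero if and only if $H$ is fully exciting.*

*Proof.* Solutions exist on $[0,\infty)$ through every initial time and state, by Carathéodory's theorem and the linear growth of $\nabla f$. Let $u=-\nabla f(S\xi)$. By (4), the decrease of $\|\xi\|^2$ on any interval is at least a constant times $\int(\|S\xi\|^2+\|u\|^2)\,dt$.

The proof of (14) holds with this integral in place of $J$. Hence the samples $\xi(t_k)$ are dissipative for $H$ on every interval, with a fixed $\theta$. Inequalities (20) and (21) therefore apply to the samples, and give the two directions as in Theorem 1. Since $\|\xi(t)\|$ is nonincreasing, the result follows. ∎

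### C. Extension to Random Schedules and Noise

The schedule may also depend on past measurements.

**Corollary 4.** *Let $(S_k)$ be adapted to a filtration $(\mathcal F_k)$, with $\|S_k\|^2\le\alpha<2/L$, and let $f\in\mathcal S_{m,L}$. Consider*

$$
\xi^{k+1}=\xi^k-S_k^\top\nabla f(S_k\xi^k)+w^k,
$$

*where $\xi^0$ is fixed, $w^k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[w^k\mid\mathcal F_k]=0$, and $\sum_k\mathbb E\|w^k\|^2<\infty$. Then $\xi^k\to0$ almost surely on the event that the schedule is fully exciting.*

*Proof.* Let $\Lambda_k=\|\xi^k\|^2-\|\xi^{k+1}-w^k\|^2$, which is nonnegative by Lemma 1. Then

$$
\mathbb E[\|\xi^{k+1}\|^2\mid\mathcal F_k]=\|\xi^k\|^2-\Lambda_k+\mathbb E[\|w^k\|^2\mid\mathcal F_k].
$$

The last terms are almost surely summable. By the Robbins–Siegmund theorem [14], $\|\xi^k\|$ converges and $\sum_k\Lambda_k<\infty$ almost surely.

Fix $a$, and let $\zeta$ be the noise-free trajectory starting from an $\mathcal F_a$-measurable unit vector with $(\xi^a)^\top\zeta^a=\|\xi^a\|$. Then $\zeta^{k+1}$ is $\mathcal F_k$-measurable and has norm at most $1$. On the stated event, $\zeta^k\to0$ by Theorem 1. Applying (11) and Lemma 1 to each noise-free step, and summing, gives

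$$
\|\xi^a\|\le C\Big(\sum_{k\ge a}\Lambda_k\Big)^{1/2}+\Big|\sum_{k\ge a}(w^k)^\top\zeta^{k+1}\Big|.
$$

The last sum has second moment at most $\sum_{k\ge a}\mathbb E\|w^k\|^2$. Both terms thus tend to zero in probability as $a\to\infty$, so the limit of $\|\xi^a\|$ is zero on the event. ∎

This applies to the stochastic gradient estimator

$$
x^{k+1}=x^k+\frac{\phi_k}{\nu_k}(b^k-\phi_k^\top x^k),\qquad \nu_k=1+\sum_{i\le k}\|\phi_i\|^2.
$$

Here the regressors $\phi_k$ are adapted, and the errors $b^k-\phi_k^\top x^*$ are martingale differences with uniformly bounded conditional variance. Let $\Sigma_k=\sum_{i\le k}\phi_i\phi_i^\top$.

**Corollary 5.** *This estimator converges to $x^*$ almost surely on the event*

$$
\sum_k\frac{\|\phi_k\|^2\,\lambda_{\min}(\Sigma_k)}{\nu_k^2}=\infty. \tag{23}
$$

*Proof.* Take $S_k=\phi_k^\top/\sqrt{\nu_k}$ and $f(y)=y^2/2$. Since $\sum_k\|\phi_k\|^2/\nu_k^2\le1$, Corollary 4 applies, and it suffices to verify Theorem 1-*ii)*. A solution starting after time $0$ can be extended backward by a constant.

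Let $c_j=|u^j|^2+|y^j|^2$ be summable. For $i\le k$,

$$
\|\xi^k-\xi^i\|^2\le\Big(1+\log\frac{\nu_k}{\nu_i}\Big)\sum_{j=i}^kc_j\le2\sqrt{\frac{\nu_k}{\nu_i}}\sum_{j=i}^kc_j.
$$

Using $(\phi_i^\top\xi^k)^2\le2\nu_ic_i+2\|\phi_i\|^2\|\xi^k-\xi^i\|^2$ and $\sum_{i\le j}\|\phi_i\|^2\nu_i^{-1/2}\le2\sqrt{\nu_j}$, it follows that

$$
\|\xi^k\|_{\Sigma_k}^2\le10\sum_{j\le k}c_j\sqrt{\nu_j\nu_k}.
$$

Since $\sum_{k\ge j}\|\phi_k\|^2\nu_k^{-3/2}\le3\nu_j^{-1/2}$,

$$
\sum_k\frac{\|\phi_k\|^2\,\lambda_{\min}(\Sigma_k)}{\nu_k^2}\,\|\xi^k\|^2\le30\sum_jc_j<\infty.
$$

By (11), $\|\xi^k\|$ converges, and (23) forces its limit to be zero. ∎

Suppose $\nu_k\to\infty$, $\nu_k=O(\nu_{k-1})$, and the condition number of $\Sigma_k$ is $O((\log\nu_k)^\beta)$. Chen and Guo proved consistency for small $\beta$ and showed that it can fail for $\beta>1$ [15]. The range $\beta<1$ is treated in [16]. Comparison with $\int d\nu/(\nu\log\nu)$ shows that (23) also holds at the critical exponent $\beta=1$.

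## V. Examples

### A. A Sharp Threshold

Let $0<a<1/2$ and $0<b<1$. For $j=1,2,\dots$, let the schedule use in turn the two row vectors

$$
\big(1,\ j^{-a}w_j^\top\big),\qquad\big(1,\ -j^{-a}w_j^\top\big),\qquad w_j=(\cos j^b,\ \sin j^b)^\top.
$$

Taking these pairs as blocks gives $G_j=2\operatorname{diag}(1,j^{-2a}w_jw_j^\top)$ and $v_j=(1,0,0)^\top$. Hence $h_j^{(2)}\asymp j^{-2a}$, and the second series diverges.

A block of level two near index $j$ contains $\asymp j^{2a}$ terms. Across it, $w_j$ turns by $\asymp j^{2a+b-1}$, in asymptotically equal increments that tend to zero. By the Cauchy–Binet formula, the determinant in Corollary 1 is $\asymp\min\{1,j^{4a+2b-2}\}$. Therefore

$$
E_3(k)\asymp\sum_{j\le k}\min\{j^{-2a},\,j^{2a+2b-2}\}.
$$

Under (5), the method thus converges if and only if $a+b\ge1/2$. For $a+b>1/2$, Theorem 2 gives the worst-case rate

$$
\exp\Big(-\Theta\big(k^{\min\{1-2a,\ 2a+2b-1\}}\big)\Big).
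$$

The lower bound uses $q=3$ if $2a+b<1$, and $q=2$ otherwise. Notice that increasing $a$ weakens the signal, yet it can turn failure into convergence.

In contrast, (1) fails for every choice of windows when $b<a+1/2$. A window meeting $\ell\le j$ pairs, starting with pair $j$, contributes $O(\ell j^{2b-2a-2})$. A longer window contributes $O(1/\ell)$ and at least doubles the index. Both kinds of contribution are summable.

### B. Dependence on Coordinates

Replacing $S_k$ by $S_kM$, for a fixed invertible $M$, amounts to using the constant preconditioner $MM^\top$ in (6). This leaves persistency of excitation, condition (1), and the criterion of Corollary 1 unchanged. For $n\ge3$, it can change the outcome.

**Theorem 3.** *For every $n\ge3$, there is a bounded schedule of row vectors $S_k$ with the following property. For $\mu>0$ and $M_\mu=\operatorname{diag}(1,1,\mu,1,\dots,1)$, the schedule $S_kM_\mu$ is fully exciting if and only if $\mu\ne1$. Consequently, no condition that is invariant under invertible linear changes of coordinates characterizes convergence for $n\ge3$.*

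*Proof.* First let $n=3$. The schedule consists of laps $i=1,2,\dots$. Lap $i$ begins with $e_2^\top=(0,1,0)$ and continues with the $N_i=4i^2$ vectors

$$
(\sqrt3\cos\psi,\ \sqrt3\sin\psi,\ 1),\qquad\psi=2\pi t/N_i,\quad t=0,\dots,N_i-1.
$$

After multiplication by $M_\mu$, these vectors have the directions

$$
v(\psi)=(\sin\vartheta\cos\psi,\ \sin\vartheta\sin\psi,\ \cos\vartheta)^\top,\qquad\cos\vartheta=\frac{\mu}{\sqrt{3+\mu^2}}.
$$

Let the first two vectors of each lap form one block, and let every other vector form its own block. Then $G_j=(3+\mu^2)v(\psi)v(\psi)^\top$, with $e_2e_2^\top$ added in the first block of each lap. Since $e_2\perp v(0)$, the vector $v_j$ equals $v(\psi)$ in every block.

Let $F(\psi)$ be the orthonormal basis of $v(\psi)^\perp$ with columns

$$
(\cos\vartheta\cos\psi,\ \cos\vartheta\sin\psi,\ -\sin\vartheta)^\top,\qquad(-\sin\psi,\ \cos\psi,\ 0)^\top.
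$$

For a step of size $\epsilon=2\pi/N_i$, (10) gives

$$
F(\psi+\epsilon)^\top R_jF(\psi)=F(\psi+\epsilon)^\top F(\psi)+O(\epsilon^2)=I+\epsilon\cos\vartheta\begin{bmatrix}0&1\\-1&0\end{bmatrix}+O(\epsilon^2).
$$

This matrix is orthogonal. Over lap $i$, the frame $Q_j$ therefore turns relative to $F$ by $\omega+O(i^{-2})$, where $\omega=2\pi\cos\vartheta$.

Let $z_i=Q_j^\top e_2$, evaluated at the first block of lap $i$. These are unit vectors in the plane, and they turn by $\omega+O(i^{-2})$ per lap. Since $Q_j^\top v_j=0$ and $\|Q_j^\top v_{j+1}\|=O(1/N_i)$, the deflated matrices of lap $i$ sum to

$$
G_i'=z_iz_i^\top+z_{i+1}z_{i+1}^\top+O(i^{-2}).
$$

Take the laps as the blocks of level two. By the Cauchy–Binet formula,

$$
\det(G_i'+G_{i+1}')=4\sin^2\omega+\sin^22\omega+O(i^{-2}).
$$

Since $0<\omega<2\pi$, these terms are summable exactly when $\omega=\pi$, that is, when $\mu=1$. Corollary 1, applied to level two, completes the case $n=3$.

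For $n>3$, pad the vectors with zeros and append the coordinate vectors $e_4^\top,\dots,e_n^\top$ to each lap. For a quadratic objective satisfying (5), the added coordinates decouple and converge. The claim then follows from Theorem 1. ∎

The angle $2\pi\cos\vartheta$ is the daily precession of a Foucault pendulum at colatitude $\vartheta$. The example shows that the transport in (10) is a real feature of the problem.

## VI. Closing Remarks

A necessary and sufficient condition has been obtained for the convergence of gain-scheduled GD, for sector-bounded gradients, consistent data, and $\sup_k\|S_k\|^2<2/L$. Passivity makes the decrease of the error comparable to a cost that depends only on the schedule, and deflation reduces the convergence question for this cost to $n$ scalar series. The same series bound the convergence rate and, for the quadratic objective of Corollary 2, count the identified directions. Two questions are not settled here. The constants deteriorate with each deflation, and their best dependence on $n$ is unknown. At the boundary $\sup_k\|S_k\|^2=2/L$, convergence can depend on the objective, so a different test is required.

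## References

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[2] S. Moalemi and J. R. Forbes, "Input-output stability of gradient descent: A discrete-time passivity-based approach," arXiv:2411.16074, 2024.

[3] S. Moalemi and J. R. Forbes, "A passivity-based analysis of first-order momentum-based methods," arXiv:2608.05492, 2026.

[4] C. J. Damaren, "Gain scheduled SPR controllers for nonlinear flexible systems," *J. Dyn. Syst. Meas. Control*, vol. 118, 1996.

[5] S. Moalemi and J. R. Forbes, "Passivity-based gain-scheduled control with scheduling matrices," in *Proc. IEEE Conf. Control Technol. Appl.*, 2024.

[6] A. P. Morgan and K. S. Narendra, "On the uniform asymptotic stability of certain linear nonautonomous differential equations," *SIAM J. Control Optim.*, vol. 15, 1977.

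[7] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[8] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Syst. Control Lett.*, vol. 109, 2017.

[9] L. Praly, "Convergence of the gradient algorithm for linear regression models in the continuous and discrete time cases," research report, Mines ParisTech, 2017.

[10] L. Hatvani, T. Krisztin, and V. Totik, "A necessary and sufficient condition for the asymptotic stability of the damped oscillator," *J. Differential Equations*, vol. 119, 1995.

[11] P. J. Moylan and B. D. O. Anderson, "Nonlinear regulator theory and an inverse optimal control problem," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[12] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.

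[13] J. Samuel and R. Bhandari, "General setting for Berry's phase," *Phys. Rev. Lett.*, vol. 60, 1988.

[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[15] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[16] S. Yao and L. Zhang, "On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation," arXiv preprint, 2025.
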